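\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\oS}{\overline S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\He}{\operatorname{He}}

\title{Identification of mixing processes\\ with Haar and spline scattering moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scattering moments are expectations of iterated wavelet transforms and moduli. We study whether they determine the distribution of a process with stationary increments. The answer is positive for a class of real, compactly supported wavelets with one vanishing moment, which contains the Haar wavelet and the quadratic spline of Mallat and Zhong. We consider centered processes whose increments are mixing of all orders, spread out at large lags, and have finite moments of all orders. Among these processes, dyadic scattering moments specify all polynomial moments, up to a change of sign of the process and, for odd wavelets, a time reversal. Under Carleman's condition they specify the distribution up to these symmetries. When only finitely many moments exist, they specify the corresponding even cumulants of each increment. The proof shows that deep scattering paths asymptotically compute linear filterings of independent copies of the process. Identification fails for smooth band-pass wavelets.
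\end{abstract}

\section{Introduction}

A family of moments defines a nonparametric model of random processes only if different distributions have different moments. For polynomial moments this is the classical moment problem. Bruna, Mallat, Bacry and Muzy \cite{BMBM} proposed to replace polynomial moments by the scattering moments of \cite{Mallat}, which are easier to estimate. They showed that the first two orders separate several important families of processes with stationary increments, and they used them to fit and to test models. Scattering moments are also used to classify and to synthesize textures \cite{BM13,BM18}. These applications raise a moment problem. Can two different processes have the same scattering moments at all orders?

The existing theory does not answer this question. It gives energy estimates \cite{Mallat,Wald,CKK}, limit theorems for Gaussian inputs \cite{LSW}, and the recovery of intensities and charge moments within Poisson models \cite{PHH}. Phase retrieval \cite{MW} reconstructs a signal from the modulus of its wavelet transform at all positions, whereas a scattering moment retains one number for each sequence of scales. The first absolute moments of \emph{all} linear functionals describe a distribution up to zonoid equivalence \cite{MSS}, but a scattering only uses the dyadic dilations of one filter, and inserts a modulus after each convolution. Countable families of absolute moments can fail to identify even a single random variable \cite{BMS}.

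This paper solves the scattering moment problem for an explicit class of real wavelets of finite smoothness with one vanishing moment, including the Haar wavelet. For centered mixing processes whose increments spread out and have moments of all orders, scattering moments carry the same information as polynomial moments, up to a sign and, for odd wavelets, a time reversal. No parametric model, self-similarity or mixing rate is assumed. The information is extracted from paths along which the scale drops sharply. These coefficients are small, and they are removed in \cite{BMBM}. We prove that along such paths the modulus becomes inactive, so that the cascade acts as a product of linear filters. The result concerns uniqueness and gives no stable inversion. It does not cover the complex wavelets with four vanishing moments used in the numerical experiments of \cite{BMBM}.

Section~\ref{sec:main} states the identification theorems and gives a counterexample for band-pass wavelets. Section~\ref{sec:lin} linearizes the scattering cascade. Section~\ref{sec:cum} derives the cumulants of the process from the resulting linear statistics. Section~\ref{sec:app} gives applications to stationary processes, self-similarity and model validation. The longer proofs are in the appendices.

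\subsection*{Notation}
We write $\hat g$ for the Fourier transform of a filter $g$, $\check g(t)=g(-t)$ and $g_j(t)=2^{-j}g(2^{-j}t)$. The $\mathbf L^K$ norm of a random variable is $\|\cdot\|_K$, and $\sgn(0)=0$. The monic Hermite polynomials are written $\He_a$. A process with stationary increments is defined up to an additive constant, and $X\stackrel d=Y$ means that the increments have the same finite-dimensional distributions.

\section{The scattering moment problem}\label{sec:main}

\subsection{Processes and wavelets}

Let $X(t)$ be a real measurable process with stationary increments. We say that it has moments of order $K$ if $t\mapsto X(t)-X(0)$ is continuous in $\mathbf L^K$. This is always assumed for $K=1$. The process $dX\star g=X\star g'$ is stationary, and
\begin{equation}\label{eq:bound}
\|dX\star g(0)\|_K\le C\int|g'(t)|(1+|t|)\,dt .
\end{equation}
For a wavelet $\psi$ and a path $p=(j_1,\dots,j_m)\in\Z^m$ with $m\ge1$, we set
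\[
U[p]X=\bigl|\cdots|X\star\psi_{j_1}|\star\cdots\star\psi_{j_m}\bigr|,\qquad \oS X(p)=\E(U[p]X).
\]
The family of all these scattering moments is written $\oS X$.

Let $\cM$ be the class of processes $X$ which have the following three properties.
\begin{itemize}
\item $X$ is \emph{centered}: $\E(X(t)-X(0))=0$.
\item $X$ is \emph{mixing} of all orders: for bounded measurable functionals $F_1,\dots,F_n$ of the increments, $\E\prod_iF_i(X(\cdot+t_i))\to\prod_i\E F_i(X)$ when all distances between the $t_i$ tend to infinity.
\item $X$ is \emph{dispersive}: $\sup_x\Pb(|X(t)-X(0)-x|\le1)\to0$ as $t\to\infty$.
\end{itemize}
It contains fractional Brownian motions and nonzero centered L\'evy processes. It also contains the centered multifractal random measures and random walks of \cite{BMBM} when their variance is finite.

We consider real wavelets $\psi=\theta'$, where $\theta$ is a compactly supported probability density. A translation of $\psi$ does not modify $\oS X$, so we take $\int t\theta(t)\,dt=0$. We suppose that some derivative of $\theta$ has jumps. More precisely, for some $r\ge2$ and $\beta>0$,
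\begin{equation}\label{eq:jumps}
\beta^{-1}\theta^{(r)}=\nu=\sum_{i=1}^Nc_i\delta_{u_i}+\rho,\qquad \sum_{i=1}^Nc_i^2=1,
\end{equation}
with $N\ge2$ distinct points $u_i$, nonzero weights $c_i$, and $\rho\in\mathbf L^1(\R)$. Let $\lambda_s=\sum_ic_i^s$. We call $\psi$ a \emph{jump wavelet} if, in addition, for all odd $s,s'\ge3$,
\begin{equation}\label{eq:nondeg}
\lambda_s\ne0,\qquad\text{and}\qquad \lambda_s\lambda_{s'}\ne\lambda_{s+s'}\ \text{ when $\theta$ is even.}
\end{equation}

The Haar wavelet is, up to a factor, the derivative of a symmetric triangle. Its weights are proportional to $(1,-2,1)$, and \eqref{eq:nondeg} holds because $0<2^s-2<2^s$. The $\mathbf C^1$ wavelet of Mallat and Zhong \cite{MZ} is the derivative of a cubic B-spline. Its weights are proportional to $(1,-4,6,-4,1)$, and $0<6^s-2\cdot4^s+2<6^s$. The derivative of an asymmetric triangle is also a jump wavelet, with weights proportional to $(a,-1,1-a)$ for some $0<a<1$.

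\subsection{Identification}

Scattering moments are invariant to a change of sign. If $\theta$ is even then $\psi$ is odd, and they are also invariant to the time reversal $Y^{\rm rev}(t)=-Y(-t)$. The \emph{symmetric images} of $Y$ are $\pm Y$ if $\theta$ is not even, and $\pm Y$, $\pm Y^{\rm rev}$ if $\theta$ is even. The following theorem proves that there is no other ambiguity.

\begin{theorem}\label{th:main}
Let $\psi$ be a jump wavelet, and let $X,Y\in\cM$ have moments of all orders. If $\oS X=\oS Y$, then the increments of $X$ and of a symmetric image of $Y$ have the same joint moments of all orders. If $X$ satisfies Carleman's condition
\begin{equation}\label{eq:carleman}
\sum_{K\ge1}\Bigl(\sup_{0\le t\le1}\|X(t)-X(0)\|_{2K}\Bigr)^{-1}=\infty,
\end{equation}
then $\oS X=\oS Y$ if and only if $X$ has the distribution of a symmetric image of $Y$.
\end{theorem}

The proof is in Section~\ref{sec:cum}. Condition \eqref{eq:carleman} holds when an exponential moment of $|X(t)-X(0)|$ is bounded on $[0,1]$. A fractional Brownian motion is thus the only process of $\cM$ with moments of all orders which has its Haar scattering moments. The same is true, up to a sign, of a centered Poisson process.

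Log-normal cascades have only finitely many polynomial moments. The next theorem applies to them.

\begin{theorem}\label{th:finite}
Let $\psi$ be a jump wavelet, and let $X,Y\in\cM$ have moments of an even order $K\ge2$. If $\oS X=\oS Y$, then for all $t\in\R$ the variables $X(t)-X(0)$ and $Y(t)-Y(0)$ have the same cumulants of each even order $s\le K$. In particular, $X$ and $Y$ have the same power spectrum. If $\theta$ is not even, then all joint cumulants of increments of these orders are equal.
\end{theorem}

The lag $t$ is arbitrary, although scattering moments are computed at dyadic scales only. Neither theorem applies to processes of infinite variance.

\subsection{Band-pass wavelets}

Some ergodicity assumption is needed, since multiplying $X$ by an independent positive variable of mean $1$ does not change $\oS X$. An assumption on the wavelet is also needed. Band-pass wavelets miss the dependencies between distant frequency bands, which the scattering spectra of \cite{Morel} are designed to measure. The next proposition turns this observation into an exact counterexample.

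\begin{proposition}
Let $\psi$ be a real or complex wavelet with $\hat\psi\in\mathbf C^\infty_c(\R\setminus\{0\})$. There is a non-Gaussian process $Y\in\cM$ which satisfies \eqref{eq:carleman} and has the same scattering moments as a Brownian motion.
\end{proposition}

\begin{proof}
Choose nonzero real even functions $\hat f,\hat h\in\mathbf C_c^\infty(\R\setminus\{0\})$, bounded by $1/2$, with disjoint supports, such that no $\hat\psi_j$ has a support which meets both. Let $\hat q=(1-\hat f^2-\hat h^2)^{1/2}$. Let $B$ and $W$ be Brownian motions and $\varepsilon$ a stationary symmetric Markov chain on $\{-1,1\}$ with jump rate $1$, all independent. Define
\[
dY=q\star dB+f\star dW+h\star(\varepsilon\,dW).
\]
The noise $\varepsilon\,dW$ is Gaussian, white and independent of $B$. Each $Y\star\psi_j$ involves at most one of the last two terms, so it is distributed as the process $B\star\psi_j$. Hence $\oS Y=\oS B$.

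The process $Y$ is mixing. It is dispersive because $Y-B$ is stationary, and it satisfies \eqref{eq:carleman} as a sum of three Gaussian processes. Given $\varepsilon$, the variables $V_1=dY\star f(0)$ and $V_2=dY\star h(0)$ are jointly Gaussian, with deterministic variances and covariance $\Gamma=\int(f\star f)(h\star h)\varepsilon$. We have $\E\Gamma=0$. Also $\E\Gamma^2>0$, because the product of two nonzero analytic functions is nonzero and $\varepsilon$ has a positive spectrum. The joint cumulant of $(V_1,V_1,V_2,V_2)$ is $2\E\Gamma^2\neq0$, so $Y$ is not Gaussian.
\end{proof}

\section{Linearization of scattering cascades}\label{sec:lin}

From now on $\psi$ is a jump wavelet, so that $X\star\psi_j=2^j\,dX\star\theta_j$. For a function $x$, the value $U[p]x(0)$ depends only on the restriction of $x$ to a bounded interval $I$, and it is Lipschitz for the norm of $\mathbf L^1(I)$. It is unchanged if $x$ is replaced by $\pm x$ plus a constant. It vanishes on affine functions when $p$ has length at least $2$.

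\subsection{Fine scales and derivatives}

For two stationary processes we write $V\sim W$ if $\E|V|=\E|W|$ and $\oS|V|=\oS|W|$. With this notation,
\begin{equation}\label{eq:link}
\oS X=\oS Y\quad\Longleftrightarrow\quad dX\star\theta_j\sim dY\star\theta_j\ \text{ for all }j\in\Z .
\end{equation}
A very fine wavelet differentiates a process, in spite of the modulus which precedes it.

\begin{lemma}\label{lem:der}
Let $V$ and $W$ be integrable stationary processes with locally absolutely continuous paths and integrable derivatives. If $V\sim W$ then $V'\sim W'$.
\end{lemma}

\begin{proof}
Almost everywhere $\bigl||V|'\bigr|=|V'|$, since $V'=0$ almost everywhere on $\{V=0\}$. Hence $2^{-j}\bigl||V|\star\psi_j\bigr|=\bigl||V|'\star\theta_j\bigr|$ converges to $|V'|$ in $\mathbf L^1(\Omega\times I)$ as $j\to-\infty$. It follows that $2^{-j}\oS|V|(j)\to\E|V'|$ and $2^{-j}\oS|V|(j,p)\to\oS|V'|(p)$.
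\end{proof}

\subsection{Large scales and independent copies}

The jumps of a very large wavelet read the process at distant locations. They produce the combination
\[
\cC X=\sum_{i=1}^Nc_iX_i,
\]
where the $X_i$ are independent copies of $X$. The operator $\cC$ multiplies cumulants of order $s$ by $\lambda_s$, and it commutes in distribution with convolutions. The class $\cM$ is stable under $\cC$. It is also stable under convolution with $\theta_j$, because $X\star\theta_j-X$ is stationary.

Let $\nu_J$ be the image of the measure $\nu$ in \eqref{eq:jumps} by $t\mapsto2^Jt$. If $A$ is a centered, integrable, stationary and mixing process, then for every bounded interval $I$,
\begin{equation}\label{eq:copies}
A\star\nu_J\longrightarrow\cC A\quad\text{in distribution in $\mathbf L^1(I)$, as }J\to\infty .
\end{equation}
Indeed the atoms of $\nu_J$ move apart, and the contribution of $\rho$ tends to zero by the mean ergodic theorem. The $\mathbf L^1(I)$ norms in \eqref{eq:copies} are uniformly integrable, because they are bounded by a fixed multiple of averages of identically distributed integrable variables.

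Let $k_J(t)=\beta^{-1}2^J\theta^{(r-2)}(2^{-J}t)$, so that $k_J''=\nu_J$, and let
\[
Z_J=dX\star k_J .
\]
This process is a multiple of the derivative of order $r-2$ of $X\star\psi_J$. The following theorem is the main step of the paper. It only requires first-order moments.

\begin{theorem}\label{th:lin}
If $X\in\cM$, then for all $j\in\Z$ and all paths $p$,
\begin{equation}\label{eq:lin}
\lim_{J\to\infty}\oS|Z_J|(j,p)=2^j\,\oS(\cC X\star\theta_j)(p).
\end{equation}
Consequently, if $X,Y\in\cM$ and $\oS X=\oS Y$, then $\oS(\cC X\star\theta_j)=\oS(\cC Y\star\theta_j)$ for all $j$, and $\oS(\cC X)=\oS(\cC Y)$.
\end{theorem}

The proof is in Appendix~\ref{app:lin}. On a bounded interval, $Z_J$ is the sum of a large affine function and of a fluctuation whose second derivative is nearly $d(\cC X)$. The large value of the affine function makes the first modulus inactive. Since $\psi$ has exactly one vanishing moment, the next wavelet transforms the large slope into a large constant, which makes the second modulus inactive. The third wavelet removes this constant. The main difficulty is to show that the rare zero crossings of $Z_J$, where the modulus creates large singularities, do not contribute to the expectation.

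Theorem~\ref{th:lin} can be iterated. Let $\cG$ be the set of filters $\theta_{j_1}\star\cdots\star\theta_{j_m}$ with $m\ge3$. For $g\in\cG$, the stationary process $V_n=d(\cC^nX)\star g$ has $\mathbf C^2$ paths. Let $V_{n,1},\dots,V_{n,N}$ be independent copies of $V_n$.

\begin{corollary}\label{cor:obs}
Let $X,Y\in\cM$ with $\oS X=\oS Y$, and let $g\in\cG$. For all large $n$, the three numbers
\begin{equation}\label{eq:obs}
\E|V_n|,\qquad\E|V_n'|,\qquad\E\Bigl|\sum_{i=1}^Nc_i\sgn(V_{n,i})V_{n,i}'\Bigr|
\end{equation}
are the same for $X$ and for $Y$.
\end{corollary}

\begin{proof}
If $g$ has $m$ factors and $n\ge m$, then Theorem~\ref{th:lin} and \eqref{eq:link} give $V_n^X\sim V_n^Y$. Together with Lemma~\ref{lem:der}, this treats the first two numbers. Let $A=|V_n|'=\sgn(V_n)V_n'$, which is centered. We apply \eqref{eq:link} to $|V^X_n|$ and $|V_n^Y|$, and then Lemma~\ref{lem:der} $r$ times. It shows that $\E|A\star\nu_J|$ is the same for both processes. By \eqref{eq:copies} it converges to the third number.
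\end{proof}

\section{Cumulants from scattering moments}\label{sec:cum}

\subsection{Expansion of absolute moments}

When $n$ increases $V_n$ becomes Gaussian, and its cumulant of order $s$ decays like $\lambda_s^n$. Cumulants thus appear in the asymptotic expansion of \eqref{eq:obs}. Let $\kappa_s(g)$ be the cumulant of order $s$ of $dX\star g(0)$, and
\[
\sigma^2=\kappa_2(g),\qquad\tau^2=\kappa_2(g'),\qquad L_s(x,y)=\frac{\kappa_s(xg+yg')}{s!}.
\]
If $X\in\cM$ has second-order moments, then the spectral measure of $dX$ is nonzero and has no atoms. For $g\in\cG$ the zeros of $\hat g$ are isolated, so $\sigma,\tau>0$.

Let $W_n\in\R^{2N}$ be made of $N$ independent copies of $(V_n(0)/\sigma,V_n'(0)/\tau)$. With coordinates $(x_i,y_i)_{i\le N}$, the numbers \eqref{eq:obs} are $\sigma\E f_1(W_n)$, $\tau\E f_2(W_n)$ and $\tau\E f_3(W_n)$, where
\[
f_1=|x_1|,\qquad f_2=|y_1|,\qquad f_3=\Bigl|\sum_ic_i\sgn(x_i)y_i\Bigr| .
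\]
Each of these functions defines a linear form $\langle f,\cdot\rangle$ on polynomials. It maps $\prod_ix_i^{a_i}y_i^{b_i}$ to the integral of $f\prod_i\He_{a_i}(x_i)\He_{b_i}(y_i)$ for the standard Gaussian measure.

For a finitely supported sequence of nonnegative integers $\bk=(k_3,k_4,\dots)$, let $\lambda^\bk=\prod_s\lambda_s^{k_s}$. We define $A^f_{\bk,a,b}(g)$ as the value of $\langle f,\cdot\rangle$ on the part of
\begin{equation}\label{eq:Pk}
\prod_{s\ge3}\frac1{k_s!}\Bigl(\sum_{i=1}^NL_s(x_i,y_i)\Bigr)^{k_s}
\end{equation}
which has degree $a$ in the $x_i$ and degree $b$ in the $y_i$. Each $f$ is invariant under $x\mapsto-x$ and under $y\mapsto-y$. Hence $A^f_{\bk,a,b}=0$ unless $a$ and $b$ are even and $a+b=\sum_ssk_s$.

Let $c_*=\max_i|c_i|<1$. Since $|\lambda_s|\le c_*^{s-K}\lambda_K$ for even $K\le s$, only finitely many $\bk$ satisfy $|\lambda^\bk|\ge\lambda_K$, and they only involve orders $s\le K$.

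\begin{lemma}\label{lem:edge}
Let $X\in\cM$ have moments of an even order $K\ge2$, and let $g\in\cG$. For $f=f_1$ and $f=f_2$,
\begin{equation}\label{eq:edge}
\E f(W_n)=\sum_{|\lambda^\bk|\ge\lambda_K}(\lambda^\bk)^n\sum_{a,b}\sigma^{-a}\tau^{-b}A^f_{\bk,a,b}(g)+o(\lambda_K^n).
\end{equation}
If $X$ has moments of all orders, this also holds for $f=f_3$.
\end{lemma}

This is an Edgeworth expansion for weighted sums. It is proved in Appendix~\ref{app:edge} by the classical Fourier method \cite{BR}. Cram\'er's condition results from the differentiability of the paths.

\subsection{Extension to arbitrary filters}

The set $\cG$ is countable and contains only positive filters. It is nevertheless large enough for polynomial identities. Let $\cT$ be the space of real filters $g$ with $\hat g\in\mathbf C_c^\infty(\R\setminus\{0\})$. Let $\cT_\theta$ be its subspace of even filters if $\theta$ is even, and $\cT_\theta=\cT$ otherwise.

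\begin{lemma}\label{lem:dense}
Let $X$ and $Y$ have moments of order $K$. Let $Q(g)$ be a polynomial in the joint cumulants of order at most $K$ of $(dX\star g(0),dX\star g'(0))$ and of $(dY\star g(0),dY\star g'(0))$, which is homogeneous in $g$. If $Q$ vanishes on $\cG$, then it vanishes on $\cT_\theta$.
\end{lemma}

The proof is in Appendix~\ref{app:dense}. Several terms of \eqref{eq:edge} may decay at the same rate. The extension to $\cT_\theta$ allows us to separate them.

\begin{proposition}\label{prop:sep}
Let $X,Y\in\cM$ have moments of an even order $K\ge2$, with $\oS X=\oS Y$. For all $g\in\cT_\theta$, the quantities $\sigma$, $\tau$ and $A^f_{\bk,a,b}(g)$ with $|\lambda^\bk|\ge\lambda_K$ and $f\in\{f_1,f_2\}$ are the same for $X$ and $Y$. If they have moments of all orders, this holds for all $\bk$ and also for $f=f_3$.
\end{proposition}

\begin{proof}
Letting $n\to\infty$ in \eqref{eq:obs} shows that $\sigma^2$ and $\tau^2$ agree on $\cG$. By Lemma~\ref{lem:dense} they agree on $\cT_\theta$. A finite sum $\sum_\ell\alpha_\ell\ell^n$ over distinct reals with $|\ell|\ge\lambda_K$ is $o(\lambda_K^n)$ only if all $\alpha_\ell$ vanish. Corollary~\ref{cor:obs} and Lemma~\ref{lem:edge} thus give, for each such $\ell$ and a large even integer $D$,
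\begin{equation}\label{eq:class}
\sum_{\lambda^\bk=\ell}\ \sum_{a,b}\sigma^{D-a}\tau^{D-b}\bigl(A^{f,X}_{\bk,a,b}(g)-A^{f,Y}_{\bk,a,b}(g)\bigr)=0,\qquad g\in\cG .
\end{equation}
The left side is a homogeneous polynomial of degree $2D$ in $g$, so \eqref{eq:class} holds on $\cT_\theta$.

Fix $h^0\in\cT_\theta$. Choose even filters $h^1,h^2\in\cT$ whose vectors $(\sigma^2,\tau^2)$ are linearly independent. It suffices to localize them in two disjoint frequency bands of positive spectral mass. We apply \eqref{eq:class} to
\[
g=\sum_{e=0}^2\sum_{l=1}^Kw_{e,l}\bigl(h^e(\cdot-(3l+e)T)+h^e(\cdot+(3l+e)T)\bigr)\in\cT_\theta
\]
and let $T\to\infty$. By mixing, each joint cumulant of order $s$ converges to the sum of the corresponding cumulants of the $h^e$, weighted by $t_{e,s}=2\sum_lw_{e,l}^s$. These power sums, for $2\le s\le K$, are algebraically independent. The limit identity therefore holds for arbitrary values of the $t_{e,s}$.

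Take $t_{1,s}=t_{2,s}=0$ for $s\ge3$. The pair $(\sigma^2,\tau^2)$ remains arbitrary, and $A^f_{\bk,a,b}(g)$ becomes $A^f_{\bk,a,b}(h^0)\prod_st_{0,s}^{k_s}$. The terms of \eqref{eq:class} are now distinct monomials, so each coefficient vanishes. For the last statement, note that $\lambda^\bk\neq0$ by \eqref{eq:nondeg} and that $\lambda_K\to0$ as $K\to\infty$.
\end{proof}

\subsection{Signs and time reversal}

For a standard Gaussian variable $G$ and an even $b\ge2$,
\[
\gamma_b=\E(|G|\He_b(G))=\sqrt{2/\pi}\,\He_{b-2}(0)\ne0 .
\]
If $b=\sum_ssk_s$ is even, then $A^{f_1}_{\bk,b,0}(g)$ is thus a nonzero multiple of $\prod_s\kappa_s(g)^{k_s}$, and $A^{f_2}_{\bk,0,b}(g)$ is a nonzero multiple of $\prod_s\kappa_s(g')^{k_s}$. Proposition~\ref{prop:sep} gives
\begin{equation}\label{eq:even}
\kappa_s^X(g)=\kappa_s^Y(g),\qquad\kappa_s^X(g')=\kappa_s^Y(g')\qquad\text{for even }s\le K,\ g\in\cT_\theta .
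\end{equation}

If all moments are finite, it also gives the equality of all products of two odd cumulants. For each $g$, odd cumulants then agree up to a common sign. This sign does not depend on $g$, because of the following observation. Let $(P_\alpha)$ and $(Q_\alpha)$ be families of polynomial functions on a real vector space, which at each point are either equal or opposite. Then $(P_\alpha-Q_\alpha)(P_{\alpha'}+Q_{\alpha'})=0$ for all $\alpha,\alpha'$. Polynomial functions form an integral domain, so the two families are everywhere equal or everywhere opposite. There are thus signs $\varepsilon_+$ and $\varepsilon_-$ such that
\begin{equation}\label{eq:odd}
\kappa_s^X(g)=\varepsilon_+\kappa_s^Y(g),\qquad\kappa_s^X(g')=\varepsilon_-\kappa_s^Y(g')\qquad\text{for odd }s,\ g\in\cT_\theta .
\end{equation}

When $\theta$ is even, \eqref{eq:even} misses the part of each even cumulant which changes sign under time reversal. This part is recovered from the third number in \eqref{eq:obs}.

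\begin{proposition}\label{prop:rev}
Suppose that $\theta$ is even, that $X,Y\in\cM$ have moments of all orders, and that $\oS X=\oS Y$. There is a symmetric image $Y^*$ of $Y$ such that $\kappa_s^X=\kappa_s^{Y^*}$ on $\cT$ for all $s$.
\end{proposition}

The proof is in Appendix~\ref{app:rev}.

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:finite}]
Any linear combination of increments can be written $dX\star h(0)$, where $h$ is a step function of compact support. Let $\phi$ be real and even, with $\hat\phi\in\mathbf C_c^\infty(\R)$ equal to $1$ near $0$. The filter $g=h\star(\phi_{-j}-\phi_j)$ is in $\cT$, and it is even if $h$ is even. As $j\to\infty$, $dX\star g(0)$ converges to $dX\star h(0)$ in $\mathbf L^K$, by continuity and the mean ergodic theorem. Theorem~\ref{th:finite} thus results from \eqref{eq:even}, with $h=\mathbf 1_{[-|t|/2,|t|/2]}$ when $\theta$ is even.

Under the assumptions of Theorem~\ref{th:main}, $X$ and a symmetric image $Y^*$ have the same cumulants on $\cT$. This is Proposition~\ref{prop:rev} if $\theta$ is even, and otherwise it follows from \eqref{eq:even} and \eqref{eq:odd} with $Y^*=\varepsilon_+Y$. By the same approximation, all linear combinations of their increments have the same moments. Under \eqref{eq:carleman}, each of them is determined by its moments, and the Cram\'er--Wold theorem gives $X\stackrel d=Y^*$. The converse holds because $\oS Y^*=\oS Y$.
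\end{proof}

\section{Nonparametric models with scattering moments}\label{sec:app}

\subsection{Stationary processes}

Textures are modeled by stationary processes, which are not dispersive. It is sufficient that their primitives be dispersive, which is the case under a nondegenerate central limit theorem.

\begin{corollary}
Let $\psi$ be a jump wavelet. Let $X$ and $Y$ be centered stationary processes, continuous in every $\mathbf L^K$, whose primitives are in $\cM$. Suppose that $\sum_K\|X(0)\|_{2K}^{-1}=\infty$. If $\oS X=\oS Y$, then $X$ has the finite-dimensional distributions of a symmetric image of $Y$.
\end{corollary}

\begin{proof}
Let $B$ be the primitive of $X$ and $Z_J=dB\star k_J$. Then $Z_J'$ is a multiple of $(X\star\psi_J)^{(r-2)}$, so $\oS|Z_J'|$ is the same for $X$ and $Y$ by Lemma~\ref{lem:der}. Since $Z_J''=X\star\nu_J$, the variables $\int_I|Z_J''|$ are uniformly integrable for each bounded interval $I$. Step~1 of Appendix~\ref{app:lin} then shows that $Z_J'$ has a constant sign on $I$ with a probability which tends to $1$. Moreover $U[p]|Z_J'|(0)\le C\int_I|Z_J''|$ for $I$ large enough. It follows from \eqref{eq:copies} that $\oS|Z_J'|(p)\to\oS(\cC B)(p)$.

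We can thus apply Theorem~\ref{th:main} to $\cC B^X$ and $\cC B^Y$. Dividing their cumulants by $\lambda_s\ne0$ and differentiating shows that $X$ and a symmetric image of $Y$ have the same joint moments. Carleman's condition completes the proof.
\end{proof}

\subsection{Self-similarity}

The invariance of normalized scattering moments across scales is used in \cite{BMBM} as a necessary condition for self-similarity. When it holds at all orders, it is sufficient for a discrete self-similarity.

\begin{corollary}
Let $\psi$ be a jump wavelet, and let $X\in\cM$ have moments of all orders satisfying \eqref{eq:carleman}. Then
\[
\oS X(j_1+1,\dots,j_m+1)=2^H\,\oS X(j_1,\dots,j_m)\qquad\text{for all paths}
\]
if and only if $2^{-H}X(2t)$ has the distribution of a symmetric image of $X$. In this case $\{X(4t)\}_t\stackrel d=\{4^HX(t)\}_t$.
\end{corollary}

\begin{proof}
By a change of variables, the left side is the scattering moment of $X(2t)$ along $(j_1,\dots,j_m)$, so Theorem~\ref{th:main} applies. The last statement holds because the symmetries are involutions which commute with dilations.
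\end{proof}

\subsection{Model validation}

The goodness of fit test of \cite{BMBM} compares finitely many scattering moments of the data with those of a model $Y_\vartheta$. Suppose that $\psi$ is a jump wavelet, that $\vartheta$ varies in a compact set, and that each $\oS Y_\vartheta(p)$ is continuous in $\vartheta$. Suppose also that $X$ and all $Y_\vartheta$ are in $\cM$, with moments of all orders, and that $X$ satisfies \eqref{eq:carleman}. If $X$ is not distributed as a symmetric image of some $Y_\vartheta$, then by Theorem~\ref{th:main} the open sets $\{\vartheta:\oS Y_\vartheta(p)\ne\oS X(p)\}$ cover the parameter set. There is thus a finite set of paths $\mathcal P$ such that
\[
\inf_\vartheta\sum_{p\in\mathcal P}|\oS X(p)-\oS Y_\vartheta(p)|^2>0 .
\]
Under these assumptions, every misspecification is detected by finitely many scattering moments. The argument does not bound their number or their order.

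\appendix

\section{Proof of Theorem \ref{th:lin}}\label{app:lin}

We write $Z=Z_J$, which has continuous paths. Let $\phi$ be a smooth even probability density of compact support, and $\widetilde Z=Z\star\phi$. We have $\delta-\phi=\chi''$, where $\chi$ is Lipschitz and compactly supported. Hence
\[
Z-\widetilde Z=(dX\star\chi)\star\nu_J,\qquad\widetilde Z''=(dX\star\phi)\star\nu_J .
\]
On a bounded interval, $|dX\star\chi|$ and $|dX\star\phi|$ are bounded by a constant times a local integral of $|X(t)-X(0)|$, which is integrable. The total variation $\|\nu_J\|=\|\nu\|$ is fixed. For any bounded interval $I\ni0$, the variables
\[
R_I=\sup_I|Z-\widetilde Z|+\sup_I|\widetilde Z''|
\]
are therefore uniformly integrable in $J$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\sup_{t\in I}|Z(t)-\widetilde Z(0)-t\widetilde Z'(0)|\le C_IR_I,
\end{equation}
and the same bound holds with $\widetilde Z(t)$ in place of $Z(t)$. We shall use twice the following consequence of Bonferroni's inequality. If $n$ events have the same probability $q$, and their pairwise intersections have probability at most $n^{-2}$, then $q\le2/n$.

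\medskip\noindent\emph{Step 1: $|\widetilde Z'(0)|\to\infty$ in probability.}
By \eqref{eq:copies}, $\widetilde Z'(t)-\widetilde Z'(0)$ converges in distribution to the increment of $\cC X\star\phi$ over $[0,t]$. This process is dispersive. Given $M$ and $n$, there is thus $T$ such that for each $t\ge T$,
\[
\limsup_{J\to\infty}\Pb(|\widetilde Z'(t)-\widetilde Z'(0)|\le2M)<n^{-2}.
\]
The events $\{|\widetilde Z'(lT)|\le M\}$, $1\le l\le n$, have the same probability by stationarity. It is at most $2/n$ for large $J$.

\medskip\noindent\emph{Step 2: with a probability which tends to $1$, none of $Z$, $\widetilde Z$ and $Z\star\psi_j$ vanishes on a given interval $I=[-L,L]$.}
For $1\le l\le n$, consider the event that $Z$ or $\widetilde Z$ vanishes on $I+4lL$. Let $I^*$ be an interval containing $0$ and these $n$ intervals. If two of the events occur, then \eqref{eq:taylor} gives $|\widetilde Z'(0)|\le CR_{I^*}$. This has a vanishing probability by Step~1. Each event thus has probability at most $2/n$ for large $J$, which proves the claim for $Z$ and $\widetilde Z$. On $I$, \eqref{eq:taylor} also gives $Z\star\psi_j=2^j\widetilde Z'(0)+O(R_{I'})$ for a larger interval $I'$, and Step~1 applies again.

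\medskip\noindent\emph{Step 3: zero crossings are negligible in mean.}
By Kato's inequality \cite{Kato}, the distribution $\mu=|\widetilde Z|''-\sgn(\widetilde Z)\widetilde Z''$ is a nonnegative measure. Since $\E|\widetilde Z(t)|$ is constant, the expectation of $|\widetilde Z|''$ against a test function is zero. Hence $\E\mu$ is Lebesgue measure multiplied by $-\E(\sgn(\widetilde Z)\widetilde Z'')$. We average this constant over $[0,L]$, and denote by $B$ the event that $\widetilde Z$ vanishes there:
\[
\E\mu([0,1])\le\frac1L\,\E\Bigl|\int_0^L\widetilde Z''\Bigr|+\E(\mathbf 1_BR_{[0,L]})
\le\frac{\|\nu\|}L\,\E\Bigl|\int_0^LdX\star\phi\Bigr|+\E(\mathbf 1_BR_{[0,L]}).
\]
For fixed $L$, the last term tends to $0$ as $J\to\infty$, by Step~2 and uniform integrability. The first term does not depend on $J$, and it tends to $0$ as $L\to\infty$ by the ergodic theorem. Thus $\E\mu(I)\to0$ for every bounded interval $I$.

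\medskip\noindent\emph{Step 4: convergence.}
On a bounded interval $I$, the second derivative of $|\widetilde Z|$ has total variation at most $|I|R_I+\mu(I)$. Therefore $|Z|$ is within $C(R_I+\mu(I))$ of an affine function on $I$. Since $U[j,p]$ is Lipschitz and vanishes on affine functions, for $I$ large enough
\[
U[j,p]|Z|(0)\le C(R_I+\mu(I)).
\]
By Step~3 these variables are uniformly integrable. On the event of Step~2, both $Z$ and $Z\star\psi_j$ have a constant sign on $I$, so
\[
U[j,p]|Z|(0)=U[p](Z\star\psi_j)(0).
\]
The right side is a Lipschitz function of $(Z\star\psi_j)'=2^j(dX\star\theta_j)\star\nu_J$ in $\mathbf L^1(I)$. By \eqref{eq:copies}, it is uniformly integrable and its expectation converges to $2^j\oS(\cC X\star\theta_j)(p)$. This proves \eqref{eq:lin}.

If $\oS X=\oS Y$, then \eqref{eq:link} and $r-2$ applications of Lemma~\ref{lem:der} give $Z_J^X\sim Z_J^Y$. Hence $\oS(\cC X\star\theta_j)=\oS(\cC Y\star\theta_j)$, and letting $j\to-\infty$ gives $\oS(\cC X)=\oS(\cC Y)$. \qed

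\section{Proof of Lemma \ref{lem:edge}}\label{app:edge}

Let $V=dX\star g$. Stationarity gives $\E(VV')=\E(V'V'')=0$, so $W_0$ has identity covariance. We first show that its characteristic function $\varphi$ satisfies, for some $\eta>0$,
\begin{equation}\label{eq:cramer}
|\varphi(u)|\le\exp(-\eta\min(|u|^2,1)).
\end{equation}
Let $V_*$ be an independent copy of $V$. The $\mathbf C^1$ map
\[
(s,t)\mapsto\bigl(V(s)-V_*(t),\,V'(s)-V_*'(t)\bigr)
\]
has a Jacobian of mean square $2\E(V'^2)\E(V''^2)>0$. On the set where the Jacobian is nonzero, the image of Lebesgue measure is absolutely continuous. By stationarity, the law of the value of this map at $(0,0)$ has a nonzero absolutely continuous part. The modulus of the characteristic function of $(V(0),V'(0))$ is thus bounded away from $1$ outside each neighborhood of $0$. With a second-order expansion at $0$ and a product over the $N$ copies, this proves \eqref{eq:cramer}.

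The characteristic function of $W_n$ is $\varphi_n(u)=\prod_\alpha\varphi(c_\alpha u)$, where $c_\alpha=c_{\alpha_1}\cdots c_{\alpha_n}$ and $\alpha\in\{1,\dots,N\}^n$. We have $|c_\alpha|\le c_*^n$ and $\sum_\alpha c_\alpha^s=\lambda_s^n$. Let $\ell_s(x,y)=\sum_iL_s(x_i/\sigma,y_i/\tau)$ and
\[
\hat\mu_n(u)=e^{-|u|^2/2}\sum_{|\lambda^\bk|\ge\lambda_K}(\lambda^\bk)^n\prod_s\frac{\ell_s(\mathrm iu)^{k_s}}{k_s!}.
\]
It is the characteristic function of a signed measure $\mu_n$ of mass $1$, and $\int f\,d\mu_n$ is the sum in \eqref{eq:edge}. We claim that, uniformly in $u$,
\begin{equation}\label{eq:chf}
|\varphi_n(u)-\hat\mu_n(u)|=o(\lambda_K^n)\min(|u|^2,1).
\end{equation}
For $|u|\ge n$ and large $n$, \eqref{eq:cramer} gives $|\varphi_n(u)|\le e^{-\eta n^2}$, while $|\hat\mu_n(u)|\le Ce^{-n^2/4}$. For $|u|\le n$, all arguments $c_\alpha u$ tend to zero uniformly. Taylor's formula gives $\varphi_n(u)=\exp(-|u|^2/2+w_0+w_1)$, with
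\[
w_0=\sum_{s=3}^K\lambda_s^n\,\ell_s(\mathrm iu),\qquad w_1=o(\lambda_K^n)|u|^K,\qquad|w_0|+|w_1|\le|u|^2/4 .
\]
Choose $M$ such that $c_*^M<\lambda_K$. Then
\[
\Bigl|e^{w_0+w_1}-\sum_{l<M}\frac{w_0^l}{l!}\Bigr|\le(|w_1|+|w_0|^M)e^{|u|^2/4},\qquad|w_0|\le Cc_*^n|u|^3(1+|u|)^K.
\]
Expanding the powers of $w_0$ and discarding the terms with $|\lambda^\bk|<\lambda_K$ proves \eqref{eq:chf}. The formula $|x|=\pi^{-1}\int(1-\cos ux)u^{-2}du$ now gives \eqref{eq:edge} for $f_1$ and $f_2$.

Suppose that all moments are finite, and let $d=2N$ and $0<\delta<1$. The function $f_3$ satisfies $|f_3(w)|\le|w|$, and it is $1$-Lipschitz on each region delimited by the hyperplanes $x_i=0$. We multiply it by a smooth cutoff at radius $1/\delta$. This modifies its integrals against $\mu_n$ and against the law of $W_n$ by $O(\delta)$. We then take the infimum and the supremum over balls of radius $\delta$, and mollify at scale $\delta$. The truncated function lies between the resulting functions $f_-$ and $f_+$, and
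\[
\int(f_+-f_-)\,d|\mu_n|\le C\delta,\qquad\int|\hat f_\pm|\le C\delta^{-2d-2}.
\]
The first bound holds because the density of $|\mu_n|$ is at most a fixed polynomial times a Gaussian. The second holds because $f_\pm$ are supported in a ball of radius $C/\delta$, and their derivatives up to order $d+1$ are $O(\delta^{-d-2})$. By \eqref{eq:chf},
\[
\Bigl|\E f_3(W_n)-\int f_3\,d\mu_n\Bigr|\le C(\delta+\delta^{-2d-2}\lambda_K^n),
\]
which is $O(\lambda_K^{n/(2d+3)})$ for a suitable $\delta$. We apply this with an even order $K'$ in place of $K$, such that $\lambda_{K'}^{1/(2d+3)}<\lambda_K$. The additional terms of the expansion are $o(\lambda_K^n)$, which proves \eqref{eq:edge} for $f_3$. \qed

\section{Proof of Lemma \ref{lem:dense}}\label{app:dense}

Let $D\geq1$ be the degree of $Q$. By \eqref{eq:bound}, $Q$ is continuous for the seminorm $\int(|g'|+|g''|)(1+|t|)\,dt$. By the kernel theorem, there is a tempered distribution $u$ on $\R^D$ such that $Q(g)=\langle u,\prod_{i\le D}\hat g(\omega_i)\rangle$ for all real Schwartz functions $g$. Near $0$ we write $\log\hat\theta(\omega)=\sum_{k\ge2}b_k\omega^k$, where $b_2\ne0$, and we set $\cK=\{k:b_k\ne0\}$.

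\medskip\noindent\emph{Step 1: power sums.}
Let $t>0$. By the central limit theorem, the Gaussian density with Fourier transform $e^{-t\omega^2}$ is a weak limit of convolution powers of $\theta_j$ as $j\to-\infty$, with bounded variances. After convolution with $g\in\cG$, the convergence holds for the above seminorm. Hence
\[
\Bigl\langle u,\ e^{-t|\omega|^2}\prod_{l=1}^m\prod_{i=1}^D\hat\theta(\epsilon_l\omega_i)\Bigr\rangle=0
\]
for all $m\ge3$ and all $\epsilon_l\in2^\Z$. Since $\hat\theta$ is entire of exponential type, the left side is an entire function of $(\epsilon_1,\dots,\epsilon_m)$, so it vanishes identically. Its Taylor coefficients show that $\langle u,e^{-t|\omega|^2}P\rangle=0$ for all $P$ in the unital algebra generated by the coefficients in $\epsilon$ of $\prod_i\hat\theta(\epsilon\omega_i)$. Taking a logarithm shows that this algebra contains $\sum_i\omega_i^k$ for $k\in\cK$. By injectivity of the Laplace transform in the variable $|\omega|^2$,
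\begin{equation}\label{eq:powers}
\langle u,\chi(|\omega|^2)P\rangle=0
\end{equation}
for all $\chi\in\mathbf C_c^\infty(\R)$ and all polynomials $P$ in these power sums.

\medskip\noindent\emph{Step 2: the set $\cK$.}
It contains infinitely many even integers. Otherwise $\hat\theta(\omega)\hat\theta(-\omega)$ would be the exponential of a polynomial of degree at least $2$, which is not of exponential type. If $\cK$ contains only finitely many odd integers, then $\hat\theta(\omega)=e^{R(\omega)}\hat\theta(-\omega)$ for a polynomial $R(\omega)=O(\omega^3)$. Hadamard's factorization gives $\deg R\le1$, so $R=0$ and $\theta$ is even.

If $\theta$ is not even we set $z_i=\omega_i$. If $\theta$ is even we set $z_i=\omega_i^2$ and replace $\cK$ by $\cK/2$. In both cases the available power sums are $\sum_iz_i^k$ for $k\in\cK$. Consider finitely many distinct nonzero reals $z$, positive when $\theta$ is even, and polynomials $R_z$. Then
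\begin{equation}\label{eq:indep}
\sum_zR_z(k)z^k=0\ \text{ for all }k\in\cK\quad\Longrightarrow\quad R_z=0\ \text{ for all }z .
\end{equation}
Indeed, consider the terms with the largest $|z|$. If $\theta$ is not even, letting $k\to\infty$ along even and odd integers gives $R_z\pm R_{-z}=0$. If $\theta$ is even there is only one such term.

\medskip\noindent\emph{Step 3: localization.}
We follow the principle of Nachbin's density theorem \cite{Nachbin}. Define $e(\omega)=(e_1,\dots,e_D)$, and polynomials $\pi_k$ on $\R^D$, by
\[
\Pi(w)=\prod_{i=1}^D(1-z_iw)=1+e_1w+\cdots+e_Dw^D,\qquad-\log\Pi(w)=\sum_{k\ge1}\pi_k(e)\frac{w^k}k .
\]
Then $\pi_k(e(\omega))=\sum_iz_i^k$. Fix $\chi$, and let $v$ be the image of $\chi(|\omega|^2)u$ by the map $e$. It is a distribution with compact support in $e(\R^D)$. By \eqref{eq:powers} and polynomial approximation, it annihilates every smooth function of finitely many $\pi_k$, $k\in\cK$.

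Let $x=e(\omega)$ be a point of its support with $e_D\ne0$, so that all $z_i$ are nonzero. By \eqref{eq:indep}, the $\pi_k$ with $k\in\cK$ separate $x$ from every other point of $e(\R^D)$. Their differentials at $x$ also have no common null vector. Indeed, a tangent vector is a polynomial $R$ of degree at most $D$ with $R(0)=0$, and $-R/\Pi=\sum_kd\pi_k(R)w^k/k$. Since $\deg\Pi=D$, partial fractions show that the coefficients of order $k\ge1$ have the form $\sum_zR_z(k)z^k$. If they vanish on $\cK$, then $R/\Pi$ is constant by \eqref{eq:indep}, so $R=0$.

By compactness, finitely many of these $\pi_k$ define a map $\pi$ which is an embedding on a neighborhood $O$ of $x$, and such that $\pi(x)\notin\pi(\operatorname{supp}v\setminus O)$. A test function supported close enough to $x$ then coincides near $\operatorname{supp}v$ with a smooth function of $\pi$. Hence $v$ vanishes near $x$, which is a contradiction. It follows that $v$ is supported in the hyperplane $e_D=0$. Since $v$ has finite order, $e_D^Mv=0$ for some $M$.

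\medskip\noindent\emph{Step 4: conclusion.}
Let $g\in\cT_\theta$, and choose $\chi$ such that $\chi(|\omega|^2)=1$ on the support of $\prod_i\hat g(\omega_i)$. For any polynomial $R$, the function $\prod_iz_i^MR(z_i)$ is $e_D^M$ times a polynomial in $e$. It is thus annihilated by $\chi(|\omega|^2)u$. The ratio $\hat g(\omega)/z^M$ is a smooth function of $z$, because $\hat g$ vanishes near $0$ and is even when $z=\omega^2$. We approximate it by polynomials, with its derivatives, on a large compact interval. This gives $Q(g)=0$. \qed

\section{Proof of Proposition \ref{prop:rev}}\label{app:rev}

In this appendix $g$ denotes an even filter of $\cT$, and $h$ an arbitrary filter of $\cT$. Consider the formal series
\[
L(x,y)=\sum_{s\ge3}L_s(x,y),\qquad\exp L(x,y)=\sum_{a,b}m_{ab}\,x^ay^b .
\]
Cumulants of $dX\star g(t)$ do not depend on $t$. Differentiating them shows that $L$ has no term of degree $1$ in $y$, so $m_{a1}=0$ for all $a$.

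\medskip\noindent\emph{Step 1: the coefficients $m_{ab}$ with $a$ and $b$ odd.}
For a unit vector $(v_i)$ and independent standard Gaussian variables $G_i$,
\[
\E\Bigl(\Bigl|\sum_iv_iG_i\Bigr|\prod_i\He_{b_i}(G_i)\Bigr)=\gamma_b\prod_iv_i^{b_i},\qquad b=\sum_ib_i\ \text{ even},\ b\geq 2.
\]
We apply this with $v_i=c_i\sgn(x_i)$. The sum of \eqref{eq:Pk} over $\bk$ is $\prod_i\exp L(x_i,y_i)$, so for even $b\ge2$,
\begin{equation}\label{eq:A3}
\sum_\bk A^{f_3}_{\bk,a,b}(g)=\gamma_b\sum_{\sum a_i=a,\ \sum b_i=b}\ \prod_{i=1}^Nc_i^{b_i}\,\zeta_{a_ib_i}\,m_{a_ib_i},
\end{equation}
where $\zeta_{ab}=\E(\sgn(G)^b\He_a(G))$. This coefficient is nonzero exactly when $a=0$ and $b$ is even, or when $a$ and $b$ are both odd. The left side of \eqref{eq:A3} is the same for $X$ and $Y$ by Proposition~\ref{prop:sep}. So is $m_{0b}$ for even $b$, by \eqref{eq:even} and \eqref{eq:odd}.

For odd $a$ and $b$, write $m^X_{ab}=P_{ab}+M_{ab}$ and $m^Y_{ab}=P_{ab}-M_{ab}$. Suppose that neither family $P$ nor $M$ is zero. Let $(a,b)$ and $(a',b')$ be their first nonzero indices in lexicographic order, so that $b,b'\ge3$. We subtract the two versions of \eqref{eq:A3} at the index $(a+a',b+b')$. Each remaining term has an odd number of factors $M$. It also has an odd number of factors $P$, because $b+b'$ is even. By minimality it has exactly one factor $P_{ab}$ and one factor $M_{a'b'}$, and all other indices are $(0,0)$. The difference is therefore
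\[
2\gamma_{b+b'}\,\zeta_{ab}\,\zeta_{a'b'}\,P_{ab}\,M_{a'b'}\sum_{i\ne l}c_i^bc_l^{b'} .
\]
The last sum is $\lambda_b\lambda_{b'}-\lambda_{b+b'}$, which is nonzero by \eqref{eq:nondeg}. This is a contradiction.

For each $g$, the coefficients with odd indices of $X$ and $Y$ are thus all equal or all opposite. As in the derivation of \eqref{eq:odd}, the sign does not depend on $g$. Time reversal replaces $y$ by $-y$ and changes this sign. After replacing $Y$ by $Y^{\rm rev}$ if necessary, we may assume that they are equal for all $g$. We use the signs $\varepsilon_\pm$ of \eqref{eq:odd} for this new pair of processes.

Let $L^{\alpha\alpha'}$ be the part of $L$ of parity $\alpha$ in $x$ and $\alpha'$ in $y$. Replacing $g$ by a sum of $2n$ distant translates, placed symmetrically, multiplies $L$ by $2n$ in the limit. Each coefficient of $\exp(2nL)$ is a polynomial in $n$. Comparing the terms of degrees $1$ and $2$ in $n$ shows that
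\begin{equation}\label{eq:two}
L^{11}\quad\text{and}\quad L^{00}L^{11}+L^{10}L^{01}\quad\text{are the same for $X$ and $Y$.}
\end{equation}

\medskip\noindent\emph{Step 2: decomposition of cumulants.}
Let $\kappa_s^\pm(h)=(\kappa_s(h)\pm\kappa_s(\check h))/2$. Reflection maps $xg+yg'$ to $xg-yg'$. The even orders of $\kappa^+_s$ and $\kappa^-_s$ thus give $L^{00}$ and $L^{11}$, and the odd orders give $L^{10}$ and $L^{01}$.

The filter $h(\cdot-T)+\check h(\cdot+T)$ is even, and its cumulants converge to $2\kappa_s^+(h)$ as $T\to\infty$. The filter $h(\cdot-T)-\check h(\cdot+T)$ is the derivative of an even filter of $\cT$, and its odd cumulants converge to $2\kappa_s^-(h)$. It follows from \eqref{eq:even} and \eqref{eq:odd} that on $\cT$,
\begin{equation}\label{eq:parts}
\kappa_s^{+,X}=\kappa_s^{+,Y}\ \text{ for even }s,\qquad\kappa_s^{\pm,X}=\varepsilon_\pm\kappa_s^{\pm,Y}\ \text{ for odd }s .
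\end{equation}

\medskip\noindent\emph{Step 3: even orders.}
We have $\kappa_2^-=0$. For even $s\ge4$, let $\Lambda=\kappa_s^{-,X}-\kappa_s^{-,Y}$. By \eqref{eq:two}, $\Lambda(xg+g')=0$ for all $x$ and all even $g$. Taking $g=h(\cdot-T)+\check h(\cdot+T)$ and letting $T\to\infty$ gives
\[
\Lambda(xh+h')=\Lambda(xh-h'),\qquad h\in\cT .
\]
Let $F(t_1,\dots,t_s)$ be the value of the symmetric multilinear form of $\Lambda$ on the translates $h(\cdot+t_i)$. By polarization, $\prod_i(x+\partial_i)F=\prod_i(x-\partial_i)F$ for all $x$. This holds for each power of $x$ separately, so we may substitute $\partial_1$ for $x$. We obtain
\[
\prod_{i=1}^s(\partial_1+\partial_i)F=0 .
\]
Each derivative of $F$ is a linear combination of joint cumulants of $s$ stationary processes. By mixing, it tends to zero at infinity in the direction of $\partial_1+\partial_i$, since this direction moves at most two of the $s\ge4$ times. A function which is constant in this direction and tends to zero must vanish. Removing the factors one by one gives $F=0$, and hence $\Lambda=0$. With \eqref{eq:parts}, all even cumulants agree.

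\medskip\noindent\emph{Step 4: odd orders.}
By \eqref{eq:two}, the product $L^{10}L^{01}$ is now the same for $X$ and $Y$. If $\varepsilon_+\ne\varepsilon_-$, then \eqref{eq:parts} shows that it vanishes for all $g$. For each $g$ one of the two series is then zero, so $\kappa_s(g)\kappa_{s'}(g')=0$ for all odd $s$ and $s'$. Since polynomial functions form an integral domain, odd cumulants vanish either on all even filters or on all odd filters of $\cT$. By Step~2, one of the families $(\kappa_s^+)$ or $(\kappa_s^-)$ with $s$ odd is zero, and its sign in \eqref{eq:parts} can be changed. We may therefore assume that $\varepsilon_+=\varepsilon_-$. The process $Y^*=\varepsilon_+Y$ then has the same cumulants as $X$ on $\cT$. \qed

\end{document}
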